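# Differentially Private Non-Monotone Submodular Maximization: The Optimal Ratio at Nearly Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

How much solution quality must be given up to maximize a submodular function privately? For non-monotone objectives of sensitivity $\lambda$ under a cardinality constraint $k$, Mitrovic, Bun, Krause and Karbasi obtained ratio $\frac1e(1-\frac1e)$ with additive error growing as $k^{3/2}$. Later work raised the ratio to $1/4$, with the same dependence on $k$.

We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm for any matroid of rank $k$ on a ground set $V$. For each fixed $\eta>0$ it has ratio $\alpha^*-\eta$ and additive error $O_\eta(\lambda k\log^2(|V|/\delta)/\varepsilon)$. Here $\alpha^*>0.464$ is the best ratio attainable with polynomially many queries and no privacy requirement. The ratio is therefore optimal for matroids, and the error is optimal up to logarithmic factors.

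## 1 Introduction

For a set function $f:2^V\to\mathbb R$, write $f(A\mid S)=f(S\cup A)-f(S)$. The function is *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. Such functions measure the quality of a data summary, and they become non-monotone when redundancy is penalized. If the function is computed from personal records, the summary should reveal little about any one record. We study the following case of the problem posed by Mitrovic et al. (2017).

**Problem 1.1.** *A dataset $D$ determines a nonnegative submodular function $f_D$, and changing one record changes each value by at most $\lambda$. Given a public matroid $(V,\mathcal I)$ of rank $k$, privately find $S\in\mathcal I$ whose value is competitive with $\mathrm{OPT}=\max_{S\in\mathcal I}f_D(S)$.*

### 1.1 The greedy paradigm and its successors

Gupta et al. (2010) made the greedy algorithm private by selecting each element with the exponential mechanism. For monotone *decomposable* objectives, which have one bounded submodular summand per individual, their error is linear in $k$. Chaturvedi et al. (2021) extended this to matroids and to non-monotone summands. Ghazi et al. (2024) obtained pure privacy in the monotone case.

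Without decomposability, Mitrovic et al. (2017) compose $k$ private selections and incur error of order $k^{3/2}$. Their non-monotone result (Theorem 4.1) covers cardinality constraints, and their table leaves the non-monotone matroid case open. Rafiey & Yoshida (2020) treat monotone objectives over matroids, and Zadicario & Milo (2026) treat knapsack constraints.

Non-private algorithms achieve much better ratios. Let $\alpha^*$ be the supremum of the expected ratios achievable for nonnegative submodular maximization over *partition* matroids by randomized algorithms with polynomially many value queries and otherwise unlimited computation. By Aggarwal & Du (2026) and Aggarwal & Lu (2026),
$$0.4641<2\sqrt3-3\le\alpha^*<0.4705 .$$
A recent preprint (arXiv:2612.50790) gives matching upper and lower bounds for the non-private problem over down-closed convex sets. We do not use it, and we claim no novelty for the non-private consequences of our theorem.

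### 1.2 Our contributions

**Theorem 1.2.** *For every fixed $\eta>0$ there are a constant $c_\eta$ and an algorithm for Problem 1.1 with the following properties. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, it is $(\varepsilon,\delta)$-differentially private, runs in time $\mathrm{poly}(|V|,1/\varepsilon,\log(1/\delta))$, and returns $S\in\mathcal I$ with*
$$\mathbb E[f_D(S)]\ge(\alpha^*-\eta)\,\mathrm{OPT}-c_\eta\frac{\lambda k\log^2(|V|/\delta)}{\varepsilon}.$$

| | Objective | Constraint | Ratio | Error |
|---|---|---|---|---|
| Mitrovic et al. (2017) | low sensitivity | cardinality | $0.232$ | $k^{3/2}$ |
| Zadicario & Milo (2026) | low sensitivity | knapsack | $1/4$ | $k^{3/2}$ |
| Chaturvedi et al. (2021) | decomposable | matroid | $1/e-\eta$ | $k$ |
| **Theorem 1.2** | low sensitivity | matroid | $\alpha^*-\eta$ | $k$ |

Table 1: Private non-monotone maximization. Errors are in units of $\lambda/\varepsilon$, omitting logarithms and the dependence on $\eta$.

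**Optimality.** No ratio above $\alpha^*$ is possible with polynomially many queries, since scaling up a data-independent objective makes the additive term negligible. For $\lambda=1$, ratio $c$ requires error $\Omega(ck\log(\varepsilon/\delta)/\varepsilon)$ when $|V|\ge k(e^\varepsilon-1)/\delta$ and $c\ge4\delta/(e^\varepsilon-1)$ (Chaturvedi et al., 2023).

**Private subroutines.** The algorithm makes a constant number of calls to three subroutines, each with error nearly linear in $k$ (Section 3). The first estimates values and gradients on a small pool of elements. The second runs a complete greedy pass. The third uses submodular *minimization* to find elements that can destroy the value of the pool.

**From hardness to an algorithm.** If these subroutines make no further progress and the solution is still poor, we can build an instance that defeats every polynomial-query algorithm. Minimax duality turns this fact into a linear inequality (Section 4), which drives an online learner (Section 5).

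**Scope.** The dependence on $\eta$ is enormous, and for each $\eta$ the algorithm contains a finite table of numbers that we only prove to exist. The query count is polynomial, whereas that of Mitrovic et al. is linear. We query infeasible sets, so we assume the sensitivity bound on all subsets, as Zadicario & Milo do. Mitrovic et al. need it only on feasible sets.

## 2 Preliminaries

We assume value and independence oracles, real arithmetic, and exact sampling from standard one-dimensional distributions. We delete the loops of the matroid and assume $k\ge1$. Let $P$ be the matroid polytope and $O$ an optimal set. We often write $f$ for $f_D$.

**Definition 2.1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all *neighbors* $D,D'$, that is, datasets differing in one record.

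**Composition and basic mechanisms.** We use the following facts (Dwork & Roth, 2014; McSherry & Talwar, 2007).

- Privacy parameters add under adaptive composition.
- Laplace noise of scale $\lambda/\varepsilon$ makes a number of sensitivity $\lambda$ $(\varepsilon,0)$-private.
- For $\varepsilon<1$, Gaussian noise of standard deviation $O(\Delta\sqrt{\log(2/\delta)}/\varepsilon)$ makes a vector of $\ell_2$-sensitivity $\Delta$ $(\varepsilon,\delta)$-private.
- The exponential mechanism selects $(\varepsilon,0)$-privately among $N$ scores of sensitivity $\lambda$, with expected loss at most $2\lambda\ln N/\varepsilon$.

**The multilinear extension.** Let $F(z)$ be the expected value of $f$ on a set containing each $v$ independently with probability $z_v$. All second partial derivatives of $F$ are nonpositive. We use four standard properties.

**(M1)** If $z,z+d\in[0,1]^V$ and $d\ge0$ or $d\le0$, then $F$ is concave on the segment between them. Thus $0\le F(z+d)\le F(z)+\langle\nabla F(z),d\rangle$, and $F(z+\theta d)\ge(1-\theta)F(z)$ for $\theta\in[0,1]$.

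**(M2)** A point $z\in P$ can be rounded in polynomial time, without access to $f$, to $S\in\mathcal I$ with $\mathbb E f(S)\ge F(z)$ (Chekuri et al., 2010; Vondrák, 2013). With (M1), this gives $F\le c\cdot\mathrm{OPT}$ on $cP\cap[0,1]^V$ for $c\ge1$.

**(M3)** If a random $Z\in[0,1]^V$ satisfies $\mathbb E|Z_v-\mathbf 1_O(v)|\le\theta$ for all $v$, then $\mathbb EF(Z)\ge(1-2\theta)f(O)$. Indeed, $\mathbb EF(Z)\ge\int_0^1f(\{v:\mathbb EZ_v>x\})\,dx$ (Lovász, 1983), and the integrand equals $f(O)$ for $\theta<x<1-\theta$.

**(M4)** For neighbors $D,D'$,
$$\sum_vz_v(1-z_v)\big(\partial_vF_D(z)-\partial_vF_{D'}(z)\big)^2\le\lambda^2 .$$
This is Bessel's inequality for $f_D-f_{D'}$ and the standardized indicators of the elements.

## 3 Private Subroutines

Fix $\eta\le1/10$. A *constant* is a number depending only on $\eta$. Until Section 5.3 we set
$$L=c_1\log(|V|/\delta),\qquad \lambda=\frac{\varepsilon}{c_2kL^2},$$
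where $c_1$ and then $c_2$ are chosen after all other constants. A dataset is *normalized* if $f_D(S)\le1$ whenever $|S|\le1$. This implies $f_D\le|V|$. Section 5.3 reduces the general case to this setting by scaling.

Call a polynomial-time subroutine *cheap* if, for any constant $c$, large enough $c_1,c_2$ ensure two things. It satisfies the $(\varepsilon/c,\delta/c)$ privacy inequality for all normalized neighbors, and its accuracy guarantee fails with probability at most $1/c$.

### 3.1 Values and gradients

Consider a vector of polynomial dimension and $\ell_2$-sensitivity at most $\Delta$, where $\Delta\ge\lambda$. Suppose it is the mean of a polynomially bounded random vector that can be sampled efficiently. We estimate it to $\ell_2$ error $\Delta$ with failure probability $e^{-L}$, and add Gaussian noise calibrated to $3\Delta$. This is cheap, and the error in every coordinate is
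$$O(\Delta L/\varepsilon)=O\big(\Delta/(c_2k\lambda)\big).\tag{1}$$

In particular, averages of values of $F$ can be released to any constant accuracy. Next, let $|C|=O(k)$, and suppose the coordinates of $z$ on $C$ are a positive constant away from $0$ and $1$. By (M4) and (1), the restricted gradient $\nabla_CF(z)$ can be released to any constant $\ell_1$ accuracy. The same holds for averages of such gradients with bounded public coordinate weights.

### 3.2 Greedy selection

Algorithm 1 is a randomized form of threshold greedy (Badanidiyuru & Vondrák, 2014). Its selection weights telescope, as in Gupta et al. (2010). We combine this with time reversal to avoid composing over the selections.

---

**Algorithm 1** Timed Greedy

**Input:** Submodular $g=g_D$ on $V'\subseteq V$, constants $\gamma\le1/10$ and $\theta_0\ge1$

1. Set $T=\emptyset$.
2. For $\theta=\theta_0,\ \theta_0/(1+\gamma),\dots$, ending with the first value at most $\gamma/k$, run a *phase*:
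   - Set $\beta=L/(\gamma\theta)$.
   - For one unit of continuous time, each $v\in V'\setminus T$ with $T+v\in\mathcal I$ joins $T$ at rate $\nu_v(T)=\exp(\beta(g(v\mid T)-\theta))$. On joining it receives the label $\tau_v=(1-\gamma)\theta$.
3. Return $T$ and $\tau$.

---

We put $\nu_v(T)=0$ when $v$ cannot be added, and write $\tau(A)=\sum_{v\in A}\tau_v$.

**Lemma 3.1.** *Suppose $g_D(v\mid\emptyset)\le\theta_0$ for normalized $D$. Suppose also that, for normalized neighbors, $h=g_D-g_{D'}$ satisfies*
$$\sum_{v\in A}h(v\mid A-v)^2\le\Delta^2\quad\text{for all }A\subseteq V',\qquad\text{where }\Delta=O(\lambda).\tag{2}$$
*Then Algorithm 1 is cheap, with the following accuracy guarantee.*

*(a) $g(A\mid\emptyset)\ge\tau(A)$ for all $A\subseteq T$, and $g(T\mid\emptyset)\le2\tau(T)$.*

*(b) If $I_0\subseteq V\setminus V'$, $I\subseteq V'\setminus T$ and $I_0\cup I\in\mathcal I$, then some $A\subseteq T$ satisfies $I_0\cup A\in\mathcal I$ and $\tau(A)\ge(1-3\gamma)\sum_{v\in I}g(v\mid T)-2\gamma$.*

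*Utility analysis.* Rates only decrease during a phase. Hence, except with probability $2|V|e^{-L}$ per phase, no element joins with marginal below $(1-\gamma)\theta$, and no addable element ends the phase with marginal above $(1+\gamma)\theta$. Every phase then starts with all addable marginals at most $(1+\gamma)^2\theta$. Submodularity now gives (a).

For (b), the elements of $I$ not spanned by $T$ contribute at most $2\gamma$ to the sum. Any other $v\in I$ becomes spanned in a phase with some threshold $\theta(v)$, and $g(v\mid T)\le(1+\gamma)^2\theta(v)$.

Form $A$ by scanning $T$ in order of arrival and keeping each element that preserves the independence of $I_0\cup A$. By the end of any phase, the number of kept elements is at least the number of spanned elements of $I$. Thus $\tau(A)\ge(1-\gamma)\sum\theta(v)$, which proves (b). □

*Privacy analysis.* Consider a phase under $D$ that starts from a set $T_0$ with all rates at most $e^{3L}$. By the utility analysis, every phase starts this way unless an earlier phase failed.

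Let $p_t(A)$ be the probability of state $A$ at time $t$, and let $Z(A)=\sum_v\nu_v(A)$. A path $(T_x)_{x\le t}$ ending at $A$ has density
$$\exp\Big(\beta\big(g(A)-g(T_0)-\theta|A\setminus T_0|\big)-\int_0^tZ(T_x)\,dx\Big)$$
with respect to its arrival times. Suppose $v$ can be added to $A$, and insert it into the path at any time in $[0,t]$. Since $Z$ is nonincreasing under inclusion, the density is multiplied by at least $\nu_v(A)$. Integrating over all arrival times gives
$$p_t(A+v)\ge t\,\nu_v(A)\,p_t(A).$$
So in the time-reversed Markov chain, each $v\in A$ leaves at rate $\nu_v(A-v)p_t(A-v)/p_t(A)\le1/t$.

Let $W$ be the sum of $h(v\mid T)^2$ over the transitions $T\to T+v$ in the interval $[e^{-4L},1]$. We compute its exponential moment in the reversed chain. By (2) and the bound $e^x-1\le(e-1)x$ on $[0,1]$,
$$\mathbb E\,e^{W/\Delta^2}\le\exp\Big(\int_{e^{-4L}}^1\frac{e-1}{t}\,dt\Big)\le e^{7L}.$$
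Hence, except with probability $(|V|+1)e^{-L}$, there is no arrival before time $e^{-4L}$ and $W\le8L\Delta^2$.

Write $x_v=\beta h(v\mid T)$, so that the rates under $D'$ are $\nu_ve^{-x_v}$. The log-likelihood ratio of the phase is
$$\mathcal L=\sum_{\text{arrivals}}x_v-\int_0^1\sum_v\nu_v(1-e^{-x_v})\,dt .$$
Set $a=1/(4\beta\Delta)$, which is at least $1$ for large $c_2$. Let $\mathcal M$ be the likelihood ratio of the chain with rates $\nu_v(1+a(1-e^{-x_v}))$ against our chain. It has mean one, so $\log\mathcal M\le L$ except with probability $e^{-L}$.

For $a|x|\le1/4$ we have $\log(1+a(1-e^{-x}))\ge ax-3a^2x^2$. Outside the failure events, this gives $L\ge\log\mathcal M\ge a\mathcal L-3a^2\beta^2W$, and so $\mathcal L\le10\beta\Delta L$.

The values of $\beta$ form a geometric sequence with sum $O(kL)$. The log-likelihood ratio of the whole run is therefore at most $O(\lambda kL^2)=O(\varepsilon/c_2)$, except with probability $O(|V|\log(2k)e^{-L})$. This implies the privacy inequality. □

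### 3.3 Harmful elements

**Lemma 3.2.** *Let $Y$ be a union of $b$ independent sets, where $b\ge1$ is a constant. A cheap subroutine returns a union $N$ of $\lceil64b/\eta^2\rceil$ independent sets, with the following accuracy guarantee when $\mathrm{OPT}\le1$. Every $I\in\mathcal I$ disjoint from $Y\cup N$ has a random subset $I'$ that omits each element of $I$ with probability at most $\eta$ and almost surely satisfies $f(I'\mid Y)\ge-\eta$.*

*Proof.* Let $\theta_j=2^j\eta/(4k)$ for $j=0,\dots,J$, where $\theta_J$ is the first value exceeding $b$. Draw independent prices $x_v\in[1,2]$ with density $\varphi(x)=30(x-1)^2(2-x)^2$. Let $A_j$ attain
$$\Psi_j(x)=\min_{A\subseteq V\setminus Y}\big(f(Y\cup A)+\theta_jx(A)\big).$$
The minimizer is almost surely unique and can be found in polynomial time (Grötschel et al., 1988). Minimizers of a submodular function shrink as prices rise (Topkis, 1978), so $A_0\supseteq A_1\supseteq\cdots$.

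Put $\pi_{j,v}=\Pr[v\in A_j]$. Since $\partial_v\Psi_j=\theta_j\mathbf 1[v\in A_j]$ almost everywhere, integration by parts gives
$$\pi_{j,v}=-\theta_j^{-1}\,\mathbb E\big[\Psi_j(x)\,\varphi'(x_v)/\varphi(x_v)\big].$$
The variables $\varphi'(x_v)/\varphi(x_v)$ are independent, with mean $0$ and variance $40$, and $\Psi_j$ has sensitivity $\lambda$. By Bessel's inequality, $\pi_j$ has $\ell_2$-sensitivity at most $\sqrt{40}\lambda/\theta_j$. The whole array thus has sensitivity $O(k\lambda)$. By (1), we can cheaply release an estimate $\hat\pi$ with entrywise error at most $\eta/4$.

Let $j(v)$ be the least $j$ with $\hat\pi_{j,v}\le\eta/2$, or $J$ if there is none. Give $v\notin Y$ weight $\theta_{j(v)}$ if $j(v)\ge1$, and weight $0$ otherwise. Remove a maximum-weight independent set from $V\setminus Y$, repeating this $\lceil64b/\eta^2\rceil$ times. Let $N$ be the union of the removed sets.

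For accuracy, note that $f(Y)\le b$, so $A_J=\emptyset$. Hence $\pi_{j(v),v}\le\eta$ for all $v$. The optimality of $A_j$ gives
$$\theta_j|A_j\setminus A_{j+1}|\le f(Y\cup A_{j+1})-f(Y\cup A_j).$$
The right-hand sides sum to at most $b$. Since the $\theta_j$ double, it follows that $\sum_j\theta_j|A_j|\le2b$.

An element with $j(v)\ge1$ has $\pi_{j(v)-1,v}\ge\eta/4$, so the total weight is at most $16b/\eta$. The set $I$ weighs no more than any removed set, so it weighs at most $\eta/4$. Including the elements with $j(v)=0$, we get $\sum_{v\in I}\theta_{j(v)}\le\eta/2$.

Let $I'=\{v\in I:v\notin A_{j(v)}\}$, and split it into the pieces $I_j=I'\cap(A_{j-1}\setminus A_j)$, where $A_{-1}=V\setminus Y$. Add these pieces to $Y$ in decreasing order of $j$. The pieces preceding $I_j$ lie in $A_j$, so $I_j$ contributes at least $f(I_j\mid Y\cup A_j)\ge-2\theta_j|I_j|$. Since $j\le j(v)$ for $v\in I_j$, the total is at least $-\eta$. □

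## 4 A Certificate from Hardness

Inequalities that bound the optimum by a solution value plus a linear term were used by Pedramfar & Aggarwal (2024), Aggarwal & Lu (2026) and Aggarwal & Du (2026). We need one with coefficient $\alpha^*$ whose terms our subroutines can control.

Fix $q\ge2$ and put $\rho_i=i/(q+1)$. In the application, the pool is split into $q$ classes. The variables $a_i$ and $b_i$ describe the optimal and non-optimal parts of class $i$. The variable $s$ describes the optimal elements outside the pool, and $t$ describes their greedily chosen substitutes.

**Definition 4.1.** A *$(B,K)$-profile* is a smooth function
$$G(a,b,s,t)=G_0(a,b,t)+s\,m(a,b,t)$$
on $[0,1]^q\times[0,1]^q\times[0,1]\times[0,K]$ with the following properties.

1. $G\ge0$, and all second partial derivatives of $G$ are nonpositive.
2. $m\ge-\eta$ and $\partial_tG\ge-\eta$.
3. Each of $|m|$, $|\partial_{a_i}m|$, $|\partial_{b_i}m|$ and $(1+t)|\partial_tm|$ is at most $B$.
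4. $G_0$ and its first and second partial derivatives are at most $B(1+K)$ in absolute value.

Put $G^*=G(\mathbf 1,\mathbf 0,1,0)$ and $\mathcal F=\{(y,t):0\le y\le\rho,\ 0\le t\le1\}$. The *defects* at $(y,t)$ are the following quantities, evaluated at $a=b=y$:
$$e_0=m-\partial_tG_0,\qquad e_i=(1-\rho_i)\partial_{a_i}G_0-\rho_i\partial_{b_i}G_0\quad(1\le i\le q).$$

**Proposition 4.2.** *For all $q\ge2$ and $B\ge1$ there exist $K\ge2$, a finite set $\Gamma\subset[0,1]^q\times(0,K]$, weights $\mu_0,\dots,\mu_q:\Gamma\to\mathbb R$ with $\mu_0\ge0$, and a finitely supported distribution $\pi$ on $\mathcal F$, such that every $(B,K)$-profile satisfies*
$$\alpha^*G^*\le\mathbb E_{(y,t)\sim\pi}\,G_0(y,y,t)+\sum_\Gamma\sum_{i=0}^q\mu_ie_i+8\eta.\tag{3}$$

The sign of $\mu_0$ is what will keep the input of Algorithm 1 submodular. The proposition rests on the following lemma.

**Lemma 4.3.** *For all $q\ge2$ and $B\ge1$ there exist $K\ge2$ and $\zeta>0$ with the following property. If a $(B,K)$-profile has $e_0\le\zeta$ and $|e_1|,\dots,|e_q|\le\zeta$ everywhere, then $\alpha^*G^*\le\max_{\mathcal F}G_0(y,y,t)+7\eta$.*

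*Proof of Proposition 4.2.* The defects and $G_0$ are Lipschitz, uniformly over profiles. Choose a finite net $\Gamma$ such that the defect bounds with $\zeta/2$ on $\Gamma$ imply the bounds with $\zeta$ everywhere. Choose a finite $\mathcal F_0\subset\mathcal F$ on which the maximum of $G_0$ is attained up to $\eta$.

Let $e(G)$ be the maximum of $0$ and of the numbers $e_0,\pm e_1,\dots,\pm e_q$ over $\Gamma$. Since $G^*\le B(2+K)$, Lemma 4.3 shows that every profile satisfies
$$\alpha^*G^*-\max_{\mathcal F_0}G_0-\frac{2B(2+K)}{\zeta}\,e(G)\le8\eta.$$
The left side is a minimum of finitely many linear functionals of $G$. The profiles form a convex set on which these functionals are bounded. By the minimax theorem, one convex combination of the functionals is at most $8\eta$ on all profiles. That combination is (3). □

*Proof of Lemma 4.3.* We modify $G$ so that a query algorithm cannot tell $a_i$ from $b_i$, or $s$ from $t$. Steps 1 and 5 follow the symmetry gap method of Vondrák (2013). Steps 2–4 handle the one-sided bound on $e_0$ and the fact that queries may be arbitrarily large.

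We choose $K$ as specified in Step 4, then a small $\iota>0$, then $\zeta<\iota$. In this proof $O(\cdot)$ depends only on $q,B,K,\eta$. Write
$$u=(a,b),\qquad y_i=\rho_ia_i+(1-\rho_i)b_i,\qquad\bar u=(y,y),\qquad d=\|a-b\|_2 .$$
First add $2\eta s+4\eta t$ to $G$. Now $m\ge\eta$, $\partial_tG\ge3\eta$ and $e_0\le\zeta-2\eta$. The maximum over $\mathcal F$ has grown by at most $4\eta$, and $G^*$ has not decreased.

*Step 1: flattening near $a=b$.* For $\zeta$ small enough, there is a smooth nonincreasing function $\chi$ with
$$\chi=1\text{ on }[0,\zeta],\qquad\chi=0\text{ on }[\iota,\infty),\qquad|x\chi'(x)|,\ |x^2\chi''(x)|\le\iota .$$
A slowly varying function of $\log x$ will do. Let
$$E=G_0(\bar u,t)-G_0(u,t),\qquad A=G_0+\chi(d)E,\qquad m_1=m-\chi(d)E.$$
Where $d=0$, the function $E$ vanishes, and its partial derivatives are $0$ or $\pm e_i$ with $i\ge1$. Hence $|E|=O(\zeta d+d^2)$ and $|\nabla E|=O(\zeta+d)$. The first and second derivatives of $\chi(d)$ are $O(\iota/d)$ and $O(\iota/d^2)$, and they vanish for $d<\zeta$.

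It follows that $\chi E$ and its gradient are $O(\iota)$. Moreover, the Hessian of $A$ is within $O(\iota)$ of a convex combination of the Hessians of $G_0(u,t)$ and $G_0(\bar u,t)$. Both of these are entrywise nonpositive.

Thus $G^{(1)}=A+sm_1=(1-s)A+s(G_0+m)$ has all second partials at most $O(\iota)$. For small $\iota$ we have $A\ge0$, $m_1\ge0$ and $\partial_tG^{(1)}\ge0$, and $m_1$ satisfies property 3 with $2B$ in place of $B$. Where $d\le\zeta$, we have $A=G_0(\bar u,t)$ and $m_1-\partial_tA\le-\eta$.

*Step 2: saturation for large $t$.* Fix a smooth nonincreasing function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\omega'(t)$ be its value at $t/K$, with $\omega(0)=0$. For all $t\ge0$ define
$$G^{(2)}(u,s,t)=G^{(1)}(u,s\omega'(t),\omega(t))=\tilde A+s\tilde m,$$
where $\tilde A=A(u,\omega(t))$ and $\tilde m=\omega'(t)\,m_1(u,\omega(t))$.

The chain rule produces terms bounded above by $O(\iota)$, together with the following extra terms:
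$$\partial_s\partial_t:\ \ \omega''m_1;\qquad\partial_{u_j}\partial_t:\ \ s\omega''\partial_{u_j}m_1;$$
$$\partial_t^2:\ \ \omega''\partial_tG^{(1)}+s\omega'''m_1+2s\omega'\omega''\partial_tm_1 .$$
We have $\omega''\le0$, and $\omega\ge K/2$ wherever $\omega''\ne0$. So these extra terms are at most $0$, $B'/K$ and $B'/K^2$ respectively, where $B'$ depends only on $B$. At $s=0$ they are nonpositive. For $t\ge K$, the function $G^{(2)}$ does not depend on $s$ or $t$.

*Step 3: disguising small $s$ as $t$.* Let $\psi$ be smooth, with $0\le\psi'\le1$, $\psi(x)\ge\max(x,0)$, and $\psi=0$ on $(-\infty,-\eta]$. Put
$$p=\omega'(t)\,\psi\big((m_1-\partial_tA)(u,\omega(t))\big),\qquad n=\partial_t\tilde A+p.$$
Then $n\ge\tilde m$, and $p=0$ for $d\le\zeta$. The function $\partial_tA+\psi(m_1-\partial_tA)$ is nonnegative, and its gradient is a convex combination of the gradients of $\partial_tA$ and $m_1$. Hence all first partials of $n$, like those of $\tilde m$, are at most $O(\iota)$.

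For a small $\varsigma>0$, which may depend on $G$, let $\phi(s)=\int_0^s\chi(x/\varsigma)\,dx$. Then $0\le\phi\le\min(s,\varsigma)$, $\phi''\le0$ and $|\phi\phi''|\le\iota$. Define the nonnegative function
$$H=\tilde A(u,t+\phi(s))+(s-\phi(s))\,\tilde m(u,t)+\phi(s)\,p(u,t).$$
As $\varsigma\to0$, the function $H$ and its derivatives in $(u,t)$ converge uniformly to those of $G^{(2)}$.

Put $\varrho=\partial_t\tilde A(u,t+\phi)-\partial_t\tilde A(u,t)$. Then $\varrho=O(\phi)$, and its gradient in $(u,t)$ tends to zero uniformly. We have
$$\partial_sH=\phi'(n+\varrho)+(1-\phi')\tilde m,$$
$$\partial_s^2H=\phi''(n-\tilde m)+\phi''\varrho+\phi'^2\,\partial_t^2\tilde A(u,t+\phi).$$
So for small $\varsigma$, all second partials of $H$ involving $s$ are at most $O(\iota)$, and the others obey the bounds of Step 2. We may also assume $H(\mathbf 1,\mathbf 0,1,0)\ge G^*-\eta$. Finally,
$$H=G_0(\bar u,\omega(s+t))\quad\text{if }d\le\zeta\text{ and either }s\le\varsigma\zeta\text{ or }t\ge K.\tag{4}$$

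*Step 4: restoring submodularity.* Let $\bar y=\frac1q\sum_iy_i$ and
$$J=\eta(1-\bar y^2)+B''(2-\bar y)\big(1-e^{-(s+t)/K}\big).$$
This function is nonnegative, and all its second partials are negative. Choose $B''$, depending only on $q$ and $B'$, so that $J$ cancels twice the terms $B'/K$ and $B'/K^2$ on $t\le K$. Set $K=\max(2,2B''/\eta)$, so that $J\le2\eta$ when $s+t\le1$.

For small $\iota$, the function $J$ also absorbs the $O(\iota)$ terms. On $t\ge K$ these occur only in the $u$-derivatives, where the first summand of $J$ suffices. Hence all second partials of $H+J$ are nonpositive.

*Step 5: the hard instance.* Let $N$ be a large multiple of $q+1$. Take a partition matroid with parts $X_1,\dots,X_q$ of size $N$ and capacities $\rho_iN$, and a part $X_0$ of size $N^2$ and capacity $N$. In each part $X_i$, hide a uniformly random subset $Z_i$ whose size equals the capacity.

For a set $S$ and $i\ge1$, let $a_i$ and $b_i$ be the fractions of $Z_i$ and of $X_i\setminus Z_i$ that $S$ contains. Let $s=|S\cap Z_0|/N$ and $t=|S\cap(X_0\setminus Z_0)|/N$. Then $f_Z(S)=(H+J)(a,b,s,t)$ is nonnegative, submodular, and bounded independently of $N$. Its optimum is at least $G^*-\eta$.

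The quantities $y$ and $s+t$ do not depend on $Z$. For a fixed $S$, the condition in (4) holds with probability $1-e^{-\Omega(N)}$, by Hoeffding's inequality for sampling without replacement. Here we use that either $s+t\ge K+1$, which forces $t\ge K$, or $\mathbb Es\le(K+1)/N$.

Run any polynomial-query algorithm against the oracle $G_0(y,y,\omega(s+t))+J$, which does not depend on $Z$. With probability $1-o(1)$, this oracle agrees with $f_Z$ on all queries and on the output. A feasible output has $(y,s+t)\in\mathcal F$. The algorithm's expected value on $f_Z$ is thus at most $\max_{\mathcal F}G_0+2\eta+o(1)$.

This gives $\alpha^*(G^*-\eta)\le\max_{\mathcal F}G_0+2\eta$. Accounting for the initial $4\eta$ proves the lemma. □

## 5 Non-Monotone Submodular Maximization

The algorithm grows a pool $C$ in stages, an idea from distributed maximization (Barbosa et al., 2016). Within a stage, it learns a fractional solution on $C$ using coordinatewise step sizes (Duchi et al., 2011) and discards unusually large gradient entries (cf. van Erven et al., 2021). Outside $C$ it runs local search on an auxiliary potential, in the spirit of Filmus & Ward (2014).

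**Constants of a stage.** Suppose $C$ is a union of $r\ge1$ independent sets. Put
$$q+1=\lceil4r/\eta\rceil,\qquad\kappa=\frac1{q+1},\qquad B=\frac{12r}{\kappa^3},$$
and take $K,\Gamma,\mu,\pi$ from Proposition 4.2. Let
$$\Theta=1+\frac{2(r+K+2)}{\kappa}\Big(1+\sum_\Gamma\sum_i|\mu_i|\Big),\qquad\sigma=\frac\eta\Theta .$$
Choose an integer $R\ge\sigma^{-2}$ with $(1+\sigma^2)^{-\lfloor\eta R\rfloor}\le\sigma$. Finally, choose $\gamma>0$ sufficiently small in terms of all these. In particular, require $2\gamma(r+K+2)\le\eta$, and $\gamma(t+\kappa)\le t$ for all $(y,t)\in\Gamma$.

**Query points.** A vector $x\in[0,1]^C$ assigns each $v\in C$ the class $i(v)=1+\lfloor(q-1)x_v\rfloor$. Then
$$0<\rho_{i(v)}-(1-2\kappa)x_v\le\kappa.\tag{5}$$
Draw $\xi_0$ uniformly from $[1-\kappa,1]$ and $\xi_1,\dots,\xi_q$ uniformly from $[\kappa,2\kappa]$, all independently. For $w\in[0,\gamma]^{V\setminus C}$, define the random point $z=z(y,t;w)$ by
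$$z_v=\xi_{i(v)}+(1-3\kappa)y_{i(v)}\quad(v\in C),\qquad z_v=(t+\kappa)\xi_0w_v\quad(v\notin C).\tag{6}$$
The potential for local search and the reward vector for the learner are
$$\Phi_x(w)=\sum_\Gamma\frac{\mu_0}{t+\kappa}\,\mathbb EF(z),$$
$$p(x,w)_v=(1-2\kappa)(1-3\kappa)\sum_\Gamma\mu_{i(v)}\,\mathbb E\,\partial_vF(z)\qquad(v\in C).$$

---

**Algorithm 2** Private Local Search

**Input:** A public concave quadratic $Q$ on $[0,1]^C$, a potential $\Phi$

1. Start at $(x,w)=(0,0)$ with $V'=V\setminus C$. Repeat $\lceil\gamma^{-2}\rceil$ times:
   - Run Algorithm 1 on $g(A)=\Phi(w+\gamma\mathbf 1_A)/\gamma$, $A\subseteq V'$, obtaining $T$ and $\tau$. Remove $T$ from $V'$.
   - Find a maximum-weight independent set $I\subseteq C\cup T$, with weights $\nabla Q(x)$ on $C$ and $\tau$ on $T$.
   - Update $(x,w)\leftarrow(1-\gamma)(x,w)+\gamma\mathbf 1_I$.
2. Release $Q(x)+\Phi(w)$ at every iterate, to accuracy $\gamma^2$.
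3. Return the starting point of the iteration with the smallest estimated increase.

---

Every iterate lies in $P$. It also has $w\le\gamma$, because the sets $T$ are disjoint.

---

**Algorithm 3** Private Pool-and-Learn

1. Set $C=\emptyset$ and $r=1$. Perform $\lceil1/\eta\rceil$ stages, each as follows.
   - Release an estimate $\hat M\ge0$ of $M=(\nabla_CF(\kappa\mathbf 1_C))_+$, with $\ell_1$ error $\eta$. Set $A_1=R\hat M$, $x_1=0$ and $\tilde p_0=0$.
   - For rounds $\ell=1,\dots,R$:
     - Let $Q_\ell(x)=\langle\tilde p_{\ell-1},x\rangle-\frac\sigma2\sum_{v\in C}A_{\ell,v}(x_v-x_{\ell,v})^2$.
     - Obtain $(x_{\ell+1},w_\ell)$ from Algorithm 2 on $Q_\ell$ and $\Phi_{x_\ell}$.
     - Release an estimate $\hat p_\ell$ of $p_\ell=p(x_\ell,w_\ell)$, with $\ell_1$ error $\eta$.
     - *Reject* $v$ if $|\hat p_{\ell,v}|>\sigma^2A_{\ell,v}$. Let $\tilde p_\ell$ be $\hat p_\ell$ with the rejected entries set to zero, and let $A_{\ell+1}=A_\ell+|\hat p_\ell|$.
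   - Let $Y$ be the union of $C$ and all greedy outputs of this stage, and obtain $N$ from Lemma 3.2. The next pool is $C^+=Y\cup N$. Increase $r$ by the number of independent sets added.
2. Choose a stage uniformly at random, and then one of its rounds $\ell$. Draw $(y,t)\sim\pi$, and draw $z=z(y,t;w_\ell)$ using the classes of $x_\ell$.
3. Obtain $z'$ from $z$ by capping each coordinate $v\in C$ at $3\kappa+x_{\ell+1,v}$. Round $z'/(1+\eta)$ by (M2) and return the result.

---

The rounding is valid because $z'\le(1+\kappa)(x_{\ell+1},w_\ell)+3\kappa\mathbf 1_C\in(1+\eta)P$.

**Theorem 5.1.** *For suitable $c_1,c_2$, Algorithm 3 runs in polynomial time and satisfies the $(\varepsilon,\delta)$ privacy inequality for all normalized neighbors. If $\mathrm{OPT}\le1$, its output has expected value at least $\alpha^*\mathrm{OPT}-30\eta$.*

### 5.1 Privacy analysis of Theorem 5.1

The algorithm makes a constant number of subroutine calls, and every pool has size $O(k)$. By Section 3.1, Lemma 3.2 and composition, it suffices to check the hypotheses of Lemma 3.1 for the functions $g$ in Algorithm 2.

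For $v\in A$, multilinearity gives
$$g(v\mid A-v)=\sum_\Gamma\mu_0\,\mathbb E\big[\xi_0\,\partial_vF(z(y,t;w+\gamma\mathbf 1_A))\big].\tag{7}$$
The coordinates of these points on $A$ lie in $[\kappa\gamma/2,1/2]$. So (M4) and the triangle inequality give (2).

To evaluate $g$, we fix samples in advance, as Chaturvedi et al. (2021) do. The function $g$ is a nonnegative combination of functions $A\mapsto\mathbb Ef(S_1\cup(A\cap S_2))$, where the law of $(S_1,S_2)$ is public and $S_1$ is disjoint from $V'$. We replace these expectations by averages over polynomially many samples.

The sampled function is submodular, and its marginals are at most $\theta_0=1+\sum_\Gamma\mu_0/(\gamma\kappa)$. By Hoeffding's inequality and a union bound, it is within $\lambda/|V|$ of $g$ on all subsets, for both of two given neighbors, except with probability $e^{-L}$. We charge this event to the $\delta$ term and to the accuracy failure probability. Otherwise (2) holds with $\Delta+4\lambda$, and the conclusions of Lemma 3.1 hold for $g$ with an extra error of at most $2\lambda\le\gamma$. □

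### 5.2 Utility analysis of Theorem 5.1

Assume $\mathrm{OPT}\le1$. With probability at least $1-\eta$ all subroutines are accurate. Fix such an execution of Step 1, and fix a stage.

Let $O'$ be an outcome of the random subset of $O\setminus C^+$ given by Lemma 3.2. Consider an assignment of classes, a vector $w\in P\cap[0,\gamma]^{V\setminus C}$ supported on $Y$, and any $o\in[0,1]^C$. Extend (6) by replacing $y_{i(v)}$ with $a_{i(v)}o_v+b_{i(v)}(1-o_v)$, and set
$$G_0=\mathbb EF(z),\qquad m=\mathbb E\big[\xi_0\big(F(z+\mathbf 1_{O'})-F(z)\big)\big].\tag{8}$$
At $a=b$, these functions and the defect $e_0$ do not depend on $o$.

**Claim 5.2.** *The function $G=G_0+sm$ is a $(B,K)$-profile. Moreover, $\|\hat M\|_1\le\Theta$ and $\|\hat p_\ell\|_1\le\Theta$ for all $\ell$.*

*Proof.* We have $G=\mathbb E[(1-s\xi_0)F(z)+s\xi_0F(z+\mathbf 1_{O'})]$, where $z$ is affine in $(a,b,t)$ with nonnegative coefficients. The difference $F(z+\mathbf 1_{O'})-F(z)$ is nonincreasing in $z$. This gives property 1. Since $0\le z\le\mathbf 1_Y$, the difference lies between $f(O'\mid Y)\ge-\eta$ and $f(O'\mid\emptyset)\le1$.

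By (M2), both $F(z)$ and $F(z+\mathbf 1_{O'})$ are at most $U=r+K+2$. At either point, we may move any set of pool coordinates up by $\kappa$, or down by $\kappa$, and stay in the cube. We may also add $w/(2\gamma)$ or subtract $\kappa w/2$. So (M1) gives
$$\|\nabla_CF\|_1\le2U/\kappa,\qquad-2\gamma U\le\langle\nabla F,w\rangle\le2U/\kappa.$$
This proves property 2 and the bounds on the first derivatives of $G_0$. The same gradient bound holds at $\kappa\mathbf 1_C$, so the two $\ell_1$ bounds follow as well.

For the remaining derivatives, let $\psi(z)$ be nonincreasing with $|\psi|\le c$. Coordinatewise,
$$0\le\partial_{a_i}z,\ \partial_{b_i}z\le\partial_{\xi_i}z,\qquad0\le\partial_tz\le\frac{\partial_{\xi_0}z}{t+\kappa}.$$
Each $\xi_i$ is uniform on an interval of length $\kappa$. Integrating over it gives
$$\mathbb E|\partial_{a_i}\psi|,\ \mathbb E|\partial_{b_i}\psi|\le\frac{2c}\kappa,\qquad\mathbb E|\partial_t\psi|\le\frac{2c}{\kappa(t+\kappa)}.$$
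Taking $\psi=F(z+\mathbf 1_{O'})-F(z)$ gives property 3. Now take $\psi$ to be the derivative of $F$ along $\partial_{a_j}z$, $\partial_{b_j}z$ or $w$. This bounds the second derivatives of $G_0$ by $4U/\kappa^3\le B(1+K)$. □

Write $o^*=\mathbf 1_{O\cap C}$. Let $X_\ell=\sum_\Gamma\mu_0e_0$, computed from (8) with the classes of $x_\ell$ and with $w=w_\ell$.

**Claim 5.3.** *In every round, $\langle\nabla Q_\ell(x_{\ell+1}),o^*-x_{\ell+1}\rangle+X_\ell\le\eta$.*

*Proof.* In this proof $O(\cdot)$ does not depend on $\gamma$. Write $Q=Q_\ell$ and $\Phi=\Phi_{x_\ell}$. Let $(x,w)$, $T$, $\tau$ and $I$ belong to the iteration selected by Algorithm 2. By Claim 5.2, $|Q+\Phi|=O(1)$ at all iterates. The selected iteration therefore increases $Q+\Phi$ by at most $O(\gamma^2)$.

We bound the same increase from below. Scaling $w$ by $1-\gamma$ amounts to replacing $t$ by $t-\gamma(t+\kappa)$. By property 4, this changes $\Phi$ by $-\gamma\sum_\Gamma\mu_0\partial_tG_0\pm O(\gamma^2)$. Adding $\gamma\mathbf 1_{I\cap T}$ then gains at least $\gamma\,g(I\cap T\mid\emptyset)\ge\gamma\tau(I\cap T)-\gamma^2$. The change in $Q$ is $\gamma\langle\nabla Q(x),\mathbf 1_{I\cap C}-x\rangle-O(\gamma^2)$. Comparing the two bounds gives
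$$\mathrm{weight}(I)\le\langle\nabla Q(x),x\rangle+\sum_\Gamma\mu_0\partial_tG_0+O(\gamma).\tag{9}$$
Since $T$ is a candidate for $I$, we get $\tau(T)=O(1)$. Lemma 3.1(a) then gives $g(T\mid\emptyset)\le O(1)$.

By Lemma 3.1(b), applied to $O\cap C$ and $O'$,
$$\mathrm{weight}(I)\ge\langle\nabla Q(x),o^*\rangle+(1-3\gamma)\sum_{v\in O'}g(v\mid T)-O(\gamma).\tag{10}$$
Let $z^+=z(y,t;w+\gamma\mathbf 1_T)$. By (7), multilinearity and (M1),
$$\sum_{v\in O'}g(v\mid T)\ge\sum_\Gamma\mu_0\,\mathbb E\big[\xi_0\big(F(z^++\mathbf 1_{O'})-F(z^+)\big)\big].$$
We now replace $z^+$ by $z$. By (M1), $F(z^++\mathbf 1_{O'})\ge F(z+\mathbf 1_{O'})-O(\gamma)$ and $F(z^+)-F(z)\ge-O(\gamma)$. The second inequality lets us raise the weight $\xi_0$ to $(K+1)/(t+\kappa)$ at cost $O(\gamma)$:
$$\sum_\Gamma\mu_0\,\mathbb E\big[\xi_0(F(z^+)-F(z))\big]\le(K+1)\,\gamma\,g(T\mid\emptyset)+O(\gamma)\le O(\gamma).$$
Hence $\sum_{v\in O'}g(v\mid T)\ge\sum_\Gamma\mu_0m-O(\gamma)$. Together with (9) and (10), this bounds the expression in the claim by $O(\gamma)$, which is at most $\eta$ for small $\gamma$. □

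Call $v$ *exceptional* in round $\ell$ if this is one of the last $\lfloor\eta R\rfloor$ rounds of the stage in which $v$ is rejected. Let $E_\ell$ be the set of exceptional elements, and let $d_\ell=x_{\ell+1}-x_\ell$.

**Claim 5.4.**
$$\frac1R\sum_{\ell=1}^R\Big(\sum_{v\in C\setminus E_\ell}p_{\ell,v}(o^*_v-x_{\ell,v})+X_\ell+\langle M,|d_\ell|\rangle\Big)\le12\eta.$$

*Proof.* Write $\|x\|_\ell^2=\sigma\sum_vA_{\ell,v}x_v^2$. Expanding Claim 5.3 gives
$$\langle\tilde p_{\ell-1},o^*-x_{\ell+1}\rangle+X_\ell+\tfrac12\|d_\ell\|_\ell^2\le\eta+\tfrac12\|o^*-x_\ell\|_\ell^2-\tfrac12\|o^*-x_{\ell+1}\|_\ell^2 .$$
The vectors $A_\ell$ are nondecreasing and $\|A_{R+1}\|_1\le2R\Theta$. So the right sides sum to at most $\eta R+\sigma R\Theta=2\eta R$.

Put $b_\ell=|\tilde p_{\ell-1}|+|\tilde p_\ell|+\hat M$. By the rejection rule and $R\ge\sigma^{-2}$, we have $b_\ell\le3\sigma^2A_\ell$. The arithmetic–geometric mean inequality then gives
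$$\langle b_\ell,|d_\ell|\rangle\le\tfrac12\|d_\ell\|_\ell^2+\tfrac32\sigma\|b_\ell\|_1\le\tfrac12\|d_\ell\|_\ell^2+\tfrac92\eta .$$
Use $x_{\ell+2}-x_\ell=d_\ell+d_{\ell+1}$ to shift indices, and bound the last reward by $\|\tilde p_R\|_1\le\Theta\le\eta R$. We obtain
$$\sum_\ell\big(\langle\tilde p_\ell,o^*-x_\ell\rangle+X_\ell+\langle\hat M,|d_\ell|\rangle\big)\le8\eta R.$$

Each rejection multiplies $A_{\ell,v}$ by at least $1+\sigma^2$. The rejected but non-exceptional entries of coordinate $v$ therefore have total absolute value at most $(1+\sigma^2)^{-\lfloor\eta R\rfloor}A_{R+1,v}\le\sigma A_{R+1,v}$. Restoring all such entries costs at most $2\eta R$. Replacing $\hat p_\ell,\hat M$ by $p_\ell,M$ costs at most another $2\eta R$. □

*Proof of the utility bound in Theorem 5.1.* In round $\ell$, define the profile $G_\ell$ by (8) with
$$o_v=\rho_{i(v)}+(1-2\kappa)(o^*_v-x_{\ell,v})\,\mathbf 1[v\notin E_\ell].$$
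By (5), $o\in[0,1]^C$, and $|o_v-o^*_v|\le2\kappa$ for $v\notin E_\ell$. For $i\ge1$, the chain rule gives
$$e_i=(1-3\kappa)\sum_{v:\,i(v)=i}(o_v-\rho_i)\,\mathbb E\,\partial_vF(z).$$
Consequently,
$$\sum_\Gamma\sum_{i\ge1}\mu_ie_i=\sum_{v\in C\setminus E_\ell}p_{\ell,v}(o^*_v-x_{\ell,v}).$$

For $(y,t)\in\mathcal F$ we have $z_v\le3\kappa+x_{\ell,v}$ on $C$. Thus $0\le z-z'\le|d_\ell|$ on $C$, and $z'\ge\kappa\mathbf 1_C$. By (M1), $F(z)-F(z')\le\langle M,|d_\ell|\rangle$.

Apply (3) to each $G_\ell$ and use Claim 5.4. Averaging over the round, the stage and $O'$ gives
$$\mathbb EF(z')\ge\alpha^*\,\mathbb E\,G_\ell^*-20\eta.$$

By (8), $\mathbb EG_\ell^*=\mathbb EF(Z)$ for the following random point $Z$. It equals $\xi_{i(v)}+(1-3\kappa)o_v$ on $C$ and $\kappa\xi_0w_\ell$ outside $C$, and $\mathbf 1_{O'}$ is added with probability $\xi_0$. Fix $v\in V$.

- In a stage with $v\in C$, the expected value of $|Z_v-\mathbf 1_O(v)|$ is at most $5\kappa+\eta$.
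- In a stage with $v\notin C^+$, it is at most $\kappa+\eta$.
- At most one stage has $v\in C^+\setminus C$, and it is chosen with probability at most $\eta$.

So $\mathbb E|Z_v-\mathbf 1_O(v)|\le4\eta$, and (M3) gives $\mathbb EG_\ell^*\ge\mathrm{OPT}-8\eta$. Scaling by $1/(1+\eta)$ loses at most $\eta$, and inaccurate executions lose at most $\eta$. The total loss is at most $30\eta$. □

### 5.3 Proof of Theorem 1.2

Let $\lambda>0$ be arbitrary again, and put $u_D=\max_{|S|\le1}f_D(S)$. Then $u_D\le\mathrm{OPT}\le ku_D$. Let $\mathcal E=c\lambda k\log^2(|V|/\delta)/\varepsilon$ for a large constant $c$, and release
$$U_0=\max\{0,\ u_D+\mathrm{Lap}(3\lambda/\varepsilon)\}+\mathcal E.$$
Except with probability $\min(\eta,\delta/2)$, we have $u_D+\lambda\le U_0\le\mathrm{OPT}+2\mathcal E$.

For $j=0,\dots,\lceil\log_2k\rceil$, let $U_j=2^jU_0$ and run Algorithm 3 on $f_D/U_j$ with parameters $(2^{-j}\varepsilon/6,\ \delta/(4k))$. For large $c$, the sensitivity $\lambda/U_j$ is within the bound assumed in Section 3 for these parameters. Select one of the outputs by the exponential mechanism with parameter $\varepsilon/3$.

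When $U_0\ge u_D+\lambda$, the dataset $D$ and all its neighbors are normalized in every run. Composition then gives parameters $(\varepsilon,\delta/2)$, and the excluded event adds $\delta/2$.

For utility, the least $U_j\ge\mathrm{OPT}$ is at most $2\,\mathrm{OPT}+2\mathcal E$. By Theorem 5.1, its run has expected value at least $\alpha^*\mathrm{OPT}-60\eta(\mathrm{OPT}+\mathcal E)$. The final selection loses $O(\mathcal E)$, and a bad value of $U_0$ loses at most $\eta\,\mathrm{OPT}$. Rescaling $\eta$ completes the proof. □

## 6 Conclusion

For non-monotone submodular maximization over matroids, differential privacy is compatible with every ratio below the non-private threshold, at an additive cost nearly linear in the rank. No decomposability is needed. The result is theoretical, and we report no experiments. It remains open to obtain the same guarantee under pure privacy, with a practical dependence on $\eta$, or with a single logarithm in the error.

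## References

Aggarwal, V. and Du, D. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

Aggarwal, V. and Lu, Y. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint.

Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

Barbosa, R., Ene, A., Nguyen, H. L., and Ward, J. A new framework for distributed submodular maximization. In *FOCS*, 2016.

Chaturvedi, A., Nguyen, H. L., and Zakynthinou, L. Differentially private decomposable submodular maximization. In *AAAI*, 2021.

Chaturvedi, A., Nguyen, H. L., and Nguyen, T. Streaming submodular maximization with differential privacy. In *ICML*, 2023.

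Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In *ICML*, 2024.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. In *SODA*, 2010.

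Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. In *FOCS*, 2007.

Mitrovic, M., Bun, M., Krause, A., and Karbasi, A. Differentially private submodular maximization: Data summarization in disguise. In *ICML*, 2017. Numbering refers to the full version.

Pedramfar, M. and Aggarwal, V. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In *NeurIPS*, 2024.

Rafiey, A. and Yoshida, Y. Fast and private submodular and $k$-submodular functions maximization with matroid constraints. In *ICML*, 2020.

Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

van Erven, T., Sachs, S., Koolen, W. M., and Kotłowski, W. Robust online convex optimization in the presence of outliers. In *COLT*, 2021.

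Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

Zadicario, R. and Milo, T. Differentially private submodular maximization with a knapsack constraint. arXiv:2606.14951, 2026.
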